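\documentclass{article}
\usepackage[a4paper,total={6in,8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Err}{\mathcal E}
\newcommand{\mC}{\mathbf C}
\newcommand{\ext}{\mathsf d}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}

\title{Gaussian rates control entropy decay for gradient-adjusted\\ and other non-reversible Langevin dynamics}
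\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization flow $\dot X=-Q\nabla H(X)$ becomes a sampler of $e^{-H}$ when a matching noise is added. Gradient-adjusted underdamped Langevin dynamics (GAUL) and Langevin dynamics with skew-symmetric drift both arise in this way, and their parameters are usually tuned by computing eigenvalues on Gaussian targets. We prove that such a computation determines the worst-case speed on all strongly log-concave targets, up to logarithmic factors. Let $Q$ be any matrix with positive definite symmetric part, and suppose that the flow converges at rate $r$ on every quadratic with Hessian at least $S$. Then, for every $H$ on $\R^n$ with bounded Hessian $\nabla^2H\succeq S$, the sampler reaches accuracy $\delta$ in relative entropy from a cold start in time $\mathcal O(r^{-1}\log^4(n\kappa/\delta))$, where $\kappa$ is a condition number. No variable has to be Gaussian, and $H$ need not be separable. In particular, the Gaussian mixing time of GAUL extends to non-Gaussian targets, with only logarithmic dependence on the dimension. The proof uses an entropy inequality for a Lipschitz relaxation of the Brenier map and a circulation estimate that is valid far from equilibrium.
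\end{abstract}

\section{Introduction}
Many tasks in Bayesian inference and statistical physics require samples from a density $\Pi\propto e^{-H}$ on $\R^n$, with $n$ large. The standard continuous-time method is the overdamped Langevin dynamics
\begin{equation}\label{eq:old}
dX_t=-\nabla H(X_t)\,dt+\sqrt2\,dB_t .
\end{equation}
Its law follows the Wasserstein gradient flow of the relative entropy $\D(\rho)=\int\rho\log(\rho/\Pi)$ \cite{JKO}. If $\nabla^2H\succeq mI$, the Bakry--\'Emery theorem \cite{BGL} gives $\D(\rho_t)\le e^{-2mt}\D(\rho_0)$, so the slowest target in the class is a Gaussian. Since a simple initial law has $\D(\rho_0)$ polynomial in $n$, the mixing time is logarithmic in $n$.

Faster samplers can be built from other optimization flows. For a matrix $Q$ with $\sym(Q)=\frac12(Q+Q^T)\succeq0$, the diffusion
\begin{equation}\label{eq:sde}
dX_t=-Q\nabla H(X_t)\,dt+\sqrt{2\sym(Q)}\,dB_t
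\end{equation}
preserves $\Pi$ \cite{MCF}. Adding a skew-symmetric matrix to $Q=I$ gives the dynamics of \cite{HHS,LNP}. Zuo, Osher and Li \cite{ZOL} started from primal-dual damping and Hessian-driven damping \cite{ACFR}. They obtained GAUL, in which $X=(x,p)\in\R^{2d}$ and
\begin{equation}\label{eq:gaul}
H(x,p)=f(x)+\tfrac12|p|^2,\qquad Q=\begin{pmatrix}a\mC&-\mC\\ I&\gamma I\end{pmatrix}.
\end{equation}
Here $\mC\succ0$ is a preconditioner. The case $\mC=I$ is the Hessian-free high-resolution dynamics of \cite{LZT}, and setting also $a=0$ gives underdamped Langevin dynamics. For quadratic $f$ with smallest curvature $m$, the analysis in \cite{ZOL} selects $\gamma=am+2\sqrt m$. The resulting mixing time is $1/(am+\sqrt m)$ times a logarithm. General potentials and general matrices $Q$ are left open there.

For Gaussian targets, \eqref{eq:sde} is well understood \cite{AE,LNP,GM}. For other targets there are three kinds of quantitative results. Generalized curvature criteria \cite{AC,FL,Vhypo} give entropy decay, but they require a pointwise matrix inequality that deteriorates as the Hessian varies. Estimates in $L^2(\Pi)$ give accelerated rates for underdamped Langevin dynamics \cite{CLW} and for GAUL with $\mC=I$ \cite{EL,LWWZ}. The mixing times they imply contain the factor $\log\chi^2(\rho_0\|\Pi)$, which is of order $n$ for a cold start. Finally, Lu \cite{Lu} proved accelerated entropy decay for underdamped Langevin dynamics; see also \cite{BN}. That argument uses the fact that the velocity of $x$ is the Gaussian momentum itself.

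In this paper we prove an entropy estimate for every $Q$ with $\sym(Q)\succ0$. It extends the Bakry--\'Emery principle, that Gaussians are the worst case, to the family \eqref{eq:sde} at the cost of logarithms.

\begin{theorem}[Informal]\label{thm:informal}
Let $\sym(Q)\succ0$ and $S\succ0$. Suppose that $\dot X=-Q\nabla H(X)$ converges at exponential rate at least $r$ on every quadratic with Hessian at least $S$. Let $H$ be any function with $S\preceq\nabla^2H\preceq\frac12\kappa r\sym(Q^{-1})$, where $\kappa\ge1$.
\begin{itemize}
\item[(1)] For every initial law and every $\epsilon\in(0,\frac12]$, the law $\rho_t$ of \eqref{eq:sde} satisfies
\[
\D(\rho_t)\le2\exp\Big(-\frac{c\,rt}{\log^3(\kappa/\epsilon)}\Big)\D(\rho_0)+\epsilon n .
\]
\item[(2)] From a Gaussian cold start, the relative entropy and the total variation distance fall below $\delta$ in time $\mathcal O(r^{-1}\log^4(n\kappa/\delta))$.
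\item[(3)] Let $mI\preceq\nabla^2f\preceq LI$ with $m<L$, and take the parameters $\mC=I$, $a=2/(\sqrt L-\sqrt m)$, $\gamma=am+2\sqrt m$ of \cite{ZOL}. Then GAUL mixes from such a start in time $\mathcal O\big(\log^4(dL/(m\delta))/(am+\sqrt m)\big)$.
\end{itemize}
\end{theorem}

The precise statements are Proposition~\ref{prop:gauss}, Theorems~\ref{thm:main} and~\ref{thm:mix}, and Corollary~\ref{cor:gaul}. The corollary also covers all $a,\gamma>0$, convex $f$ satisfying a log-Sobolev inequality, and preconditioners that do not commute with the Hessian. In the setting of part (3), the earlier bounds known to us give a mixing time of order $\min\{\sqrt L/m,\ d/\sqrt m\}$ up to logarithms. Part (3) replaces this by $1/\sqrt m$. All our results concern continuous time.

Section~\ref{sec:prelim} collects the tools and compares the result with the closest work. Section~\ref{sec:analysis} contains the main theorems and their proofs. Section~\ref{sec:examples} applies them to GAUL and to skew-symmetric drifts. Matrix lemmas and routine arguments are in the appendices.

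\section{Preliminaries}\label{sec:prelim}
We identify a probability measure with its density. We write $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and $\la\cdot,\cdot\ra$ for the inner product of $L^2(\Pi)$. For a random variable, $\|\cdot\|$ is its $L^2$ norm. The entropy of $\rho$ is $h(\rho)=-\int\rho\log\rho$, so that
\begin{equation}\label{eq:KLsplit}
\D(\rho)=\int H\,d\rho-\int H\,d\Pi+h(\Pi)-h(\rho).
\end{equation}
The letters $c,C$ denote positive universal constants.

\subsection{The Fokker--Planck equation and entropy dissipation}
The adjoint of $\partial_i$ in $L^2(\Pi)$ is $\partial_i^*=-\partial_i+\partial_iH$, and we set $\nabla^*\xi=\sum_i\partial_i^*\xi_i$. Under \eqref{eq:sde}, the ratio $g_t=\rho_t/\Pi$ solves $\partial_tg=-\nabla^*Q\nabla g$. Equivalently,
\begin{equation}\label{eq:cont}
\partial_t\rho_t+\dv(\rho_tv_t)=0,\qquad v_t=-Qw_t,\qquad w_t=\nabla\log g_t .
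\end{equation}
It is convenient to decompose the inverse of $Q$:
\[
Q^{-1}=M+A,\qquad M=\sym(Q^{-1})\succ0,\qquad A^T=-A .
\]
Then the entropy dissipation is
\begin{equation}\label{eq:diss}
\frac d{dt}\D(\rho_t)=\int w_t\cdot v_t\,d\rho_t=-\int v_t^TMv_t\,d\rho_t .
\end{equation}

\subsection{Optimal transport and the convex order}
All measures below have finite second moments. We write $\nu\preceq_c\nu'$ if $\int\psi\,d\nu\le\int\psi\,d\nu'$ for every convex $\psi:\R^n\to\R$. We use the following standard facts.
\begin{itemize}
\item[(T1)] A coupling $(X,Z)$ of $\rho$ and $\nu$ maximizes $\E[X\cdot Z]$ if and only if $Z\in\partial u(X)$ almost surely for some lower semicontinuous convex $u$. If $\rho$ has a density, then $Z=\nabla u(X)$, and $\nabla u$ is the Brenier map. If $\nu$ also has a density, then $\rho=\nu(\nabla u)\det\nabla^2u$ holds $\rho$-a.e.\ \cite[Chapters 2 and 4]{Vtopics}.
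\item[(T2)] If $\|\nabla\log\rho\|_\rho<\infty$ and $F$ is the Brenier map from $\rho$ to $\nu$, then $h(\nu)-h(\rho)\le-\int\nabla\log\rho\cdot(F-\id)\,d\rho$ \cite[Chapter 10]{AGS}.
\item[(T3)] If $\partial_t\rho_t+\dv(\rho_tv_t)=0$, then $W_2(\rho_t,\rho_{t'})\le\int_t^{t'}\|v_s\|_{\rho_s}ds$ for $t\le t'$ \cite[Theorem 8.3.1]{AGS}.
\item[(T4)] If $\nu\preceq_c\nu'$, there is a coupling $(V,Z)$ of $\nu$ and $\nu'$ with $\E[Z|V]=V$ \cite{Strassen}.
\item[(T5)] The log-Sobolev inequality $\D(\rho)\le\frac12\|\nabla\log(\rho/\Pi)\|_\rho^2$ holds if $\nabla^2H\succeq I$. It implies $W_2^2(\rho,\Pi)\le2\D(\rho)$ and $\mathrm{Cov}(\Pi)\preceq I$. It tensorizes, and adding a bounded function $V$ to $H$ multiplies its constant by at most $e^{\sup V-\inf V}$ \cite{BGL,OV}.
\end{itemize}

\begin{remark}
The closest work is \cite{Lu}, and we take from it the idea of testing the dynamics against a transport displacement. There the Jacobian of the Brenier map is paired with the conditional covariance of $p$. Both matrices are positive semidefinite, so large Jacobians do no harm. For general $Q$, and already for GAUL with $a>0$, the second matrix has no sign. For non-separable $H$ there is, in addition, a circulation term. Sections~\ref{sec:transport} and~\ref{sec:circ} deal with these two difficulties. We do not recover the theorem of \cite{Lu}, which concerns a singular $\sym(Q)$ and has no logarithmic loss.
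\end{remark}

\begin{remark}
Consider GAUL with $\mC=I$ and $mI\preceq\nabla^2f\preceq LI$. The Wasserstein rate $m/\gamma+am$ of \cite{LZT} requires $\gamma^2>L+m$. The entropy estimate of \cite{CDOP} uses only $\sym(Q)$, and its rate is at most of order $am$. The $L^2$ rate of \cite{LWWZ} is of order $am+\sqrt m$ at $\gamma=am+2\sqrt m$, but it yields a cold-start mixing time that is linear in $d$. Corollary~\ref{cor:gaul} attains this last rate in relative entropy, up to logarithms.
\end{remark}

\section{Analysis on convex potential functions}\label{sec:analysis}

\subsection{Problem set-up}
Let $\sym(Q)\succ0$ and $H\in C^2(\R^n)$. We assume that there are $\lambda>0$, $\kappa\ge1$ and a constant matrix $S\succeq0$ with the following properties.
\begin{itemize}
\item[(H1)] $S\preceq\nabla^2H\preceq\kappa\lambda M$.
\item[(H2)] $\lambda|z^*Az|^2\le(z^*Mz)(z^*Sz)$ for all $z\in\mathbb C^n$.
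\item[(H3)] $\D(\rho)\le\frac1{2\lambda}\int w^TM^{-1}w\,d\rho$ for all $\rho$, where $w=\nabla\log(\rho/\Pi)$.
\end{itemize}
By (T5), condition (H3) holds whenever $S\succeq\lambda M$. Also $M^{-1}=Q^T\sym(Q)^{-1}Q$. Hence, if $\nabla^2H\preceq LI$, the upper bound in (H1) holds for
\begin{equation}\label{eq:kappa}
\kappa\ge\frac{L\|Q\|_{\rm op}^2}{\lambda\,\lambda_{\min}(\sym(Q))} .
\end{equation}
The remaining conditions follow from an eigenvalue computation on quadratics.

\begin{proposition}\label{prop:gauss}
Let $S\succ0$ and $r>0$. Suppose that, for every symmetric $P\succeq S$, all eigenvalues of $QP$ have real part at least $r$. Then $S\succeq rM$, and \textup{(H2)} holds with $\lambda=r/2$.
\end{proposition}

The proof is in Appendix~\ref{app:matrix}. Next we normalize the problem by using the position $(\lambda M)^{1/2}X$ and the time $\lambda t$. This preserves the form of \eqref{eq:sde}, the relative entropy and $\kappa$, and it makes $M=I$ and $\lambda=1$. Lemma~\ref{lem:factor} then converts (H2) into the existence of a real matrix $Y$ with
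\begin{equation}\label{eq:normal}
Q^{-1}=I+\tfrac12(Y-Y^T),\qquad Y^TY\preceq\nabla^2H\preceq\kappa I,\qquad\D(\rho)\le\tfrac12\|w\|_\rho^2 .
\end{equation}

In Sections~\ref{sec:transport} and~\ref{sec:circ} we assume \eqref{eq:normal}, and that $H$ is smooth with bounded derivatives of each order at least two. We call $\rho=g\Pi$ \emph{regular} if $g$ is smooth, $\inf g>0$, and $g$ and each of its derivatives are bounded. Regularity is preserved by \eqref{eq:old} and \eqref{eq:sde}, locally uniformly in time. Indeed, $g_t(x)=\E g_0(\hat X_t^x)$, where $\hat X^x$ solves \eqref{eq:sde} with $Q^T$ in place of $Q$, and the derivatives of $x\mapsto\hat X_t^x$ obey deterministic Gronwall bounds. Since $\Pi$ has moments of all orders, the integrations by parts below are justified. These extra assumptions are removed in Appendix~\ref{app:post}.

\subsection{A Lipschitz relaxation of the Brenier map}\label{sec:transport}
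The transport proof of the log-Sobolev inequality \cite{CE,OV} tests $w$ against the Brenier displacement from $\rho$ to $\Pi$. We need a substitute that is Lipschitz both in space and in $\rho$. Fix $\Lambda\ge4$ and define
\[
\Err(\rho)=e^{-\Lambda/16}\sqrt n\,\|\nabla\log\rho\|_\rho .
\]
The price of a Lipschitz constant $\Lambda$ will be this error, which is exponentially small in $\Lambda$.

\begin{proposition}\label{prop:field}
One can assign to each regular $\rho$ a vector field $b_\rho$ such that, with $w=\nabla\log(\rho/\Pi)$:
\begin{itemize}
\item[(a)] $b_\rho$ is $\Lambda$-Lipschitz, and its Jacobian $\nabla b_\rho$ is symmetric;
\item[(b)] $b_\Pi=0$, and $\|b_\rho-b_{\rho'}\|_\rho\le2\Lambda W_2(\rho,\rho')$;
\item[(c)] $\D(\rho)+\frac12\|Yb_\rho\|_\rho^2\le\int b_\rho\cdot w\,d\rho+\Err(\rho)$;
\item[(d)] $\|\nabla b_\rho\|_\rho^2\le64\Lambda^2\big(\D(\rho)+\Err(\rho)\big)$.
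\end{itemize}
\end{proposition}

The construction is a projection in the convex order. The set
\[
\mathcal K_\rho=\{F\in L^2(\rho;\R^n):F_\#\rho\preceq_c\Pi\}
\]
is closed and convex, and it contains the constant map equal to the mean of $\Pi$. Let $T=T_\rho$ be the projection of $\Lambda\,\id$ onto $\mathcal K_\rho$, and set
\[
b_\rho=\id-T,\qquad G=\id-T/\Lambda .
\]
The structure of this projection is due to Gozlan and Juillet \cite{GJ}. We include a short proof of the properties that we need.

\begin{lemma}\label{lem:proj}
The map $G$ is the gradient of a convex function $\phi$ and is $1$-Lipschitz. Hence $J=\nabla T$ is symmetric, with $0\preceq J\preceq\Lambda I$ a.e. Moreover, there are random vectors $X\sim\rho$ and $\tilde X$ such that $\tilde X$ has a density and
\begin{equation}\label{eq:coupling}
\E[\tilde X|X]=X,\qquad G(\tilde X)=G(X),\qquad T(\tilde X)\sim\Pi,\qquad\|\tilde X-X\|\le\sqrt n/\Lambda .
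\end{equation}
\end{lemma}

\begin{proof}
Let $X\sim\rho$. If $V$ is any random vector with law $\preceq_c\Pi$, then $\E[V|X]$ defines an element of $\mathcal K_\rho$ by Jensen's inequality. The variational inequality of the projection therefore gives
\begin{equation}\label{eq:VI}
\E\big[(\Lambda X-T(X))\cdot(V-T(X))\big]\le0 .
\end{equation}
By (T4) there is $Z\sim\Pi$ with $\E[Z|X]=T(X)$. Any coupling of $G(X)$ with $\Pi$ can be realized as $(G(X),V)$ with $V\sim\Pi$, so \eqref{eq:VI} says that $(G(X),Z)$ is an optimal coupling. By (T1), $Z\in\partial u(G(X))$ for some convex $u$. Subdifferentials are closed and convex, so also $T(X)\in\partial u(G(X))$.

Since $X=G(X)+T(X)/\Lambda$, the map $G$ agrees a.e.\ with the proximal map $(\id+\partial u/\Lambda)^{-1}$. A proximal map is the $1$-Lipschitz gradient of a convex function, and we use this version of $G$ and $T$. Put $\tilde X=G(X)+Z/\Lambda$. Then $G(\tilde X)=G(X)$, $T(\tilde X)=Z$, and $\tilde X-X=(Z-\E[Z|X])/\Lambda$. Together with $\mathrm{Cov}(\Pi)\preceq I$, this proves \eqref{eq:coupling}. Finally, the Lipschitz map $T$ sends null sets to null sets and $T(\tilde X)$ has a density. Hence $\tilde X$ has a density.
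\end{proof}

The next lemma is the main step of this subsection. The law $T_\#\rho$ can be much more concentrated than $\Pi$. We show that the missing entropy is paid for by $\tr J$.

\begin{lemma}\label{lem:entropy}
For regular $\rho$ and $b=b_\rho$,
\[
h(\Pi)-h(\rho)+\int\dv b\,d\rho+\frac1{4\Lambda}\|\nabla b\|_\rho^2\le\Err(\rho).
\]
\end{lemma}

\begin{proof}
Set $\eta=e^{-\Lambda/8}$ and $\theta=(1-\eta)/\Lambda$. Define $\phi_\eta=(1-\eta)\phi+\frac\eta2|\cdot|^2$ and
\[
G_\eta=\nabla\phi_\eta=\id-\theta T=(1-\theta)\id+\theta b,\qquad\eta I\preceq\nabla G_\eta\preceq I .
\]
Let $\nu$ be the law of $G_\eta(\tilde X)$. We compare both $h(\Pi)$ and $h(\rho)$ with $h(\nu)$.

\emph{Step 1: from $\nu$ to $\Pi$.} Apply the Jacobian equation in (T1) to the maps $T$ and $G_\eta$, acting on the law of $\tilde X$. Almost surely,
\[
\nu(G_\eta(\tilde X))=\Pi(T(\tilde X))\,\frac{\det J(\tilde X)}{\det(I-\theta J(\tilde X))} .
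\]
Thus $\nu$ has a bounded density and finite entropy. Taking logarithms gives
\begin{equation}\label{eq:step1}
h(\Pi)-h(\nu)+n\log(1-\theta)=\E\tr\ell(J(\tilde X)),\qquad\ell(j)=\log j-\log\frac{1-\theta j}{1-\theta} .
\end{equation}

\emph{Step 2: from $\rho$ to $\nu$.} Let $F$ be the Brenier map from $\rho$ to $\nu$. We first show that $F$ is close to $G_\eta$, by the stability argument of \cite{Gigli}. The Legendre transform $\phi_\eta^*$ is $1$-strongly convex, so
\[
\Gamma(x,y):=\phi_\eta(x)+\phi_\eta^*(y)-x\cdot y\ge\tfrac12|y-G_\eta(x)|^2 .
\]
Optimality of $F$ gives $\E\Gamma(X,F(X))\le\E\Gamma(X,G_\eta(\tilde X))$. Since $\nabla\phi(X)=\nabla\phi(\tilde X)$, the convex function $\phi$ is affine between $X$ and $\tilde X$. Hence $\Gamma(X,G_\eta(\tilde X))=\frac\eta2|X-\tilde X|^2$, and
\[
\|F-G_\eta\|_\rho\le\sqrt{\eta n}/\Lambda .
\]
Now apply (T2) to the Brenier map $F/(1-\theta)$, replace $F$ by $G_\eta$, and integrate by parts. As $\Lambda(1-\theta)\ge1$, we obtain
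\begin{equation}\label{eq:step2}
h(\nu)-n\log(1-\theta)-h(\rho)\le\frac\theta{1-\theta}\int\dv b\,d\rho+\Err(\rho).
\end{equation}

\emph{Step 3: from $J(\tilde X)$ to $J(X)$.} For $e\in\R^n$, put $q_e(x)=\phi(x+e)-\phi(x)-G(x)\cdot e$, so that $0\le q_e\le|e|^2/2$. We have $G(\tilde X)=G(X)$. We also have $\E[\phi(\tilde X)|X]=\phi(X)$, because $\phi(\tilde X)=\phi(X)+G(X)\cdot(\tilde X-X)$. Jensen's inequality for $\phi(\cdot+e)$ therefore yields $\E[q_e(\tilde X)|X]\ge q_e(X)$.

Replace $e$ by $\sigma e$, divide by $\sigma^2$, and let $\sigma\to0$. Both $X$ and $\tilde X$ have densities, so $G$ is almost surely differentiable at both points. Dominated convergence gives $\E[\nabla G(\tilde X)|X]\succeq\nabla G(X)$, that is,
\begin{equation}\label{eq:step3}
\E[J(\tilde X)|X]\preceq J(X).
\end{equation}

\emph{Step 4: conclusion.} The elementary Lemma~\ref{lem:scalar} states that, on $(0,\Lambda]$,
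\[
\ell(j)\le\psi(j):=\frac{j-1}{1-\theta}-\frac{(j-1)^2}{4\Lambda} .
\]
The function $\psi$ is concave and increasing on $[0,\Lambda]$. So $\tr\psi$ is concave and increasing on symmetric matrices with spectrum in $[0,\Lambda]$. By \eqref{eq:step3} and $\nabla b=I-J$,
\[
\E\tr\ell(J(\tilde X))\le\E\tr\psi(J(X))=-\frac1{1-\theta}\int\dv b\,d\rho-\frac1{4\Lambda}\|\nabla b\|_\rho^2 .
\]
Insert this into \eqref{eq:step1} and add \eqref{eq:step2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:field}]
Part (a) follows from Lemma~\ref{lem:proj}.

(b) Every $F\in\mathcal K_\Pi$ has $\|F\|_\Pi\le\|\id\|_\Pi$, and $\id\in\mathcal K_\Pi$. Hence $T_\Pi=\id$. Next let $(X,X')$ be an optimal coupling of $\rho$ and $\rho'$, and write $T'=T_{\rho'}$. Use \eqref{eq:VI} with $V=T'(X')$, and add the same inequality with the roles exchanged. This gives
\[
\|T(X)-T'(X')\|^2\le\Lambda\,\E\big[(X-X')\cdot(T(X)-T'(X'))\big].
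\]
Thus $\|T(X)-T'(X')\|\le\Lambda W_2(\rho,\rho')$. Since $T'$ is $\Lambda$-Lipschitz, (b) follows.

(c) The convex order gives $\int H(T)\,d\rho\le\int H\,d\Pi$. By \eqref{eq:normal}, $H-H(T)\le b\cdot\nabla H-\frac12|Yb|^2$. Combine these with \eqref{eq:KLsplit}, Lemma~\ref{lem:entropy}, and the identity $\int b\cdot w\,d\rho=\int(b\cdot\nabla H-\dv b)\,d\rho$.

(d) Let $\sigma=1/(8\Lambda)$, and let $\rho^\sigma$ be the image of $\rho$ under the bi-Lipschitz map $\id-\sigma b$. By convexity, $\int H\,d\rho^\sigma\le(1-\sigma)\int H\,d\rho+\sigma\int H\,d\Pi$. Since $\log(1+y)\ge y-y^2$ for $|y|\le\frac12$,
\[
h(\rho^\sigma)\ge h(\rho)-\sigma\int\dv b\,d\rho-\sigma^2\|\nabla b\|_\rho^2 .
\]
By \eqref{eq:KLsplit} and Lemma~\ref{lem:entropy},
\begin{align*}
0\le\D(\rho^\sigma)&\le(1-\sigma)\D(\rho)+\sigma\Big(h(\Pi)-h(\rho)+\int\dv b\,d\rho\Big)+\sigma^2\|\nabla b\|_\rho^2\\
&\le\D(\rho)+\Err(\rho)-\sigma^2\|\nabla b\|_\rho^2 .\qedhere
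\end{align*}
\end{proof}

\subsection{A circulation estimate}\label{sec:circ}
Let $\rho_t$ solve \eqref{eq:cont} with regular initial law. Write $\D_t=\D(\rho_t)$ and $b_t=b_{\rho_t}$. From now on, the norm of an indexed field is taken with respect to the measure carrying the same indices. By \eqref{eq:cont} and \eqref{eq:normal},
\begin{equation}\label{eq:three}
b_t\cdot w_t=-b_t\cdot v_t+\tfrac12(Yb_t)\cdot v_t-\tfrac12\,b_t\cdot Yv_t .
\end{equation}
Proposition~\ref{prop:field} controls the first two terms. A direct bound on the third would lose the factor $\|Y\|_{\rm op}$, which can be as large as $\sqrt\kappa$. We show that its time integral loses only a logarithm. Put
\[
K=\big(5+\tfrac12\log\kappa\big)^{1/2},\qquad\Err_t=e^{-\Lambda/16}\sqrt{2\kappa}\,\big(n+\|v_t\|^2\big).
\]

\begin{proposition}\label{prop:circ}
For all $t$ we have $\Err(\rho_t)\le\Err_t$. For every $\tau>0$,
\[
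\Big|\int_0^\tau\!\!\int b_t\cdot Yv_t\,d\rho_t\,dt\Big|\le18\Lambda K\Big(\D_0+\int_0^\tau\sqrt{\D_t+\Err_t}\;\|v_t\|\,dt\Big).
\]
\end{proposition}

\begin{proof}
The left side is a line integral along the curve $t\mapsto\rho_t$. We deform this curve by the reversible dynamics \eqref{eq:old}, run for an auxiliary time $s\in[0,1]$, and apply Stokes' formula.

\emph{Step 1: the deformation.} Let $X_s$ solve \eqref{eq:old}. Its Jacobian between times $r\le s$ solves $\partial_sR_{r,s}=-\nabla^2H(X_s)R_{r,s}$, with $R_{r,r}=I$. By \eqref{eq:normal}, every vector or matrix $e$ satisfies, pathwise,
\begin{equation}\label{eq:kato}
|R_{r,s}e|\le|e|,\qquad\int_r^\infty|YR_{r,s}e|^2ds\le\tfrac12|e|^2 .
\end{equation}
With $R=R_{0,s}$, define semigroups on functions, vector fields and matrix fields by
\[
P_sg(x)=\E_xg(X_s),\qquad U_s\xi(x)=\E_x[R^T\xi(X_s)],\qquad U_s^{(2)}\Omega(x)=\E_x[R^T\Omega(X_s)R].
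\]
These are the Witten semigroups familiar from \cite{HS}. They are symmetric in $L^2(\Pi)$, because time reversal preserves the stationary law of \eqref{eq:old} and transposes $R$. Put $(\ext\xi)_{ij}=\partial_i\xi_j-\partial_j\xi_i$ and $(\ext^*\Omega)_j=\sum_i\partial_i^*\Omega_{ij}$. The chain rule and duality give
\begin{equation}\label{eq:intertwine}
\nabla P_s=U_s\nabla,\qquad\nabla^*U_s=P_s\nabla^*,\qquad\ext\,U_s=U_s^{(2)}\ext .
\end{equation}
By the Feynman--Kac formula and $\partial_j\partial_i^*-\partial_i^*\partial_j=\partial_{ij}H$, the generator of $U_s$ sends $\xi$ to
\[
-\sum_i\partial_i^*\partial_i\xi-\nabla^2H\,\xi=-\nabla\nabla^*\xi-\ext^*\ext\xi .
\]
Define
\[
g_{t,s}=P_sg_t,\quad\rho_{t,s}=g_{t,s}\Pi,\quad\xi_{t,s}=U_s(g_tv_t),\quad v_{t,s}=\frac{\xi_{t,s}}{g_{t,s}},\quad w_{t,s}=\frac{\nabla g_{t,s}}{g_{t,s}},\quad b_{t,s}=b_{\rho_{t,s}} .
\]
Then
\begin{equation}\label{eq:twoparam}
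\partial_tg=\nabla^*\xi,\qquad\partial_sg=-\nabla^*\nabla g,\qquad\partial_s\xi=-\partial_t\nabla g-\ext^*\ext\xi .
\end{equation}
In particular, $\rho_{t,s}$ moves with velocity $v_{t,s}$ in $t$ and with velocity $-w_{t,s}$ in $s$.

\emph{Step 2: energy estimates.} Fix $t$. Since $\partial_s\D(\rho_{t,s})=-\|w_{t,s}\|^2$,
\begin{equation}\label{eq:E1}
\D(\rho_{t,s})\le\D_t,\qquad\int_0^1\|w_{t,s}\|^2ds\le\D_t .
\end{equation}
Integration by parts with $\xi=gv$ gives
\[
\frac d{ds}\int\frac{|\xi|^2}g\,d\Pi=\int\big(2v\cdot\partial_s\xi-|v|^2\partial_sg\big)d\Pi=-2\int\big(|\nabla v|^2+v^T\nabla^2H\,v\big)g\,d\Pi .
\]
Consequently,
\begin{equation}\label{eq:E2}
\|v_{t,s}\|\le\|v_t\|,\qquad\int_0^1\big(\|\nabla v_{t,s}\|^2+\|Yv_{t,s}\|^2\big)ds\le\tfrac12\|v_t\|^2 .
\end{equation}
The same computation applies to $\nabla g_{t,s}=U_s\nabla g_t$. It gives $\|w_{t,s}\|^2\le\|w_t\|^2\le2\kappa\|v_t\|^2$, where we used $|(I+A)v|^2=|v|^2+|Av|^2$. Expanding the square in $w=\nabla\log\rho+\nabla H$ shows that $\|\nabla\log\rho\|_\rho^2\le\|w\|_\rho^2+2\int\Delta H\,d\rho$. Hence $\Err(\rho_{t,s})\le\Err_t$, which includes the first claim. Proposition~\ref{prop:field}, (T3) and (T5) now yield
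\begin{equation}\label{eq:E3}
\begin{gathered}
\|b_{t,s}\|\le2\Lambda\sqrt{2\D_t},\qquad\|\nabla b_{t,s}\|\le8\Lambda\sqrt{\D_t+\Err_t},\\
\|\partial_tb_{t,s}\|\le2\Lambda\|v_t\|,\qquad\|\partial_sb_{t,s}\|\le2\Lambda\|w_{t,s}\| .
\end{gathered}
\end{equation}
To justify the second line, note that $g_{t,s}$ is bounded above and below. By Proposition~\ref{prop:field}(b), the map $(t,s)\mapsto b_{t,s}$ is Lipschitz into the Hilbert space $L^2(\Pi)$. It is therefore differentiable almost everywhere, and the product rule applies.

\emph{Step 3: Stokes' formula.} Let $\Psi(s)=\int_0^\tau\la b_{t,s},Y\xi_{t,s}\ra\,dt$. The quantity to be estimated is $|\Psi(0)|$, and
\begin{equation}\label{eq:Psi0}
|\Psi(0)|\le\int_0^1\big(|\Psi(s)|+|\Psi'(s)|\big)ds .
\end{equation}
Use \eqref{eq:twoparam} and integrate by parts, once in $t$ and once in space. For almost every $s$,
\begin{equation}\label{eq:stokes}
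\Psi'(s)=\int_0^\tau\Big(\la\partial_sb,Y\xi\ra+\la\partial_tb,Y\nabla g\ra-\la(\nabla b)Y,\ext\xi\ra\Big)dt-\Big[\la b,Y\nabla g\ra\Big]_{t=0}^{t=\tau}.
\end{equation}

\emph{Step 4: averaging over the starting time.} Define
\[
k(r)=\begin{cases}\sqrt\kappa\,\big(1+\log\frac1{\kappa r}\big),&0<r<1/\kappa,\\(2r)^{-1/2},&1/\kappa\le r\le1.\end{cases}
\]
Then $\int_0^1k^2=K^2$. For every random vector or matrix $e$,
\begin{equation}\label{eq:kernel}
\int_r^1\|YR_{r,s}e\|\,\frac{ds}s\le k(r)\|e\| .
\end{equation}
Indeed, for $s\ge\max\{r,1/\kappa\}$ we use \eqref{eq:kato} and the Cauchy--Schwarz inequality, and for smaller $s$ we use $\|Y\|_{\rm op}\le\sqrt\kappa$.

Fix $t$ and start \eqref{eq:old} from $X_0\sim\rho_t$, so that $X_s\sim\rho_{t,s}$. Write $V_r=v_{t,r}(X_r)$, $W_r=w_{t,r}(X_r)$ and $\Omega_r=(\ext v_{t,r})(X_r)$. By \eqref{eq:intertwine} and the symmetry of $U_{s-r}$, we have $W_s=\E[R_{r,s}W_r|X_s]$. Hence $\|Yw_{t,s}\|\le\|YR_{r,s}W_r\|$ for every $r\le s$. Average this over $r\in[0,s]$ and integrate in $s$. By \eqref{eq:kernel} and \eqref{eq:E1},
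\begin{equation}\label{eq:Yw}
\int_0^1\|Yw_{t,s}\|\,ds\le\int_0^1k(r)\|w_{t,r}\|\,dr\le K\sqrt{\D_t} .
\end{equation}

The term containing $\ext\xi$ is treated in the same way. We have $\ext\xi_{t,s}=U^{(2)}_{s-r}\ext\xi_{t,r}$ and $\ext\xi=g\,(\ext v+wv^T-vw^T)$. By the symmetry of $U^{(2)}_{s-r}$,
\[
\la(\nabla b_{t,s})Y,\ext\xi_{t,s}\ra=\E\tr\Big[\nabla b_{t,s}(X_s)\,R_{r,s}\big(\Omega_r+W_rV_r^T-V_rW_r^T\big)(YR_{r,s})^T\Big].
\]
For the term with $\Omega_r$ we use the Frobenius norm of $\nabla b$. For the two rank-one terms we use its operator norm, which is at most $\Lambda$. The absolute value is thus at most
\[
\|\nabla b_{t,s}\|\,\|YR_{r,s}\Omega_r\|+\Lambda\|W_r\|\,\|YR_{r,s}V_r\|+\Lambda\|V_r\|\,\|YR_{r,s}W_r\| .
\]
Average over $r\in[0,s]$, integrate in $s$, and note that $\|\Omega_r\|\le2\|\nabla v_{t,r}\|$. By \eqref{eq:kernel} and \eqref{eq:E1}--\eqref{eq:E3},
\begin{align}
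\int_0^1|\la(\nabla b)Y,\ext\xi\ra|\,ds&\le\Lambda\int_0^1k(r)\Big(16\sqrt{\D_t+\Err_t}\,\|\nabla v_{t,r}\|+2\|v_t\|\,\|w_{t,r}\|\Big)dr\notag\\
&\le14\Lambda K\sqrt{\D_t+\Err_t}\;\|v_t\| .\label{eq:curl}
\end{align}

\emph{Step 5: the remaining terms.} From \eqref{eq:E1}--\eqref{eq:E3} and \eqref{eq:Yw},
\begin{align*}
\int_0^1|\la b,Y\xi\ra|\,ds&\le2\Lambda\sqrt{\D_t}\,\|v_t\|,&\int_0^1|\la\partial_sb,Y\xi\ra|\,ds&\le2\Lambda\sqrt{\D_t}\,\|v_t\|,\\
\int_0^1|\la\partial_tb,Y\nabla g\ra|\,ds&\le2\Lambda K\sqrt{\D_t}\,\|v_t\|,&\int_0^1|\la b,Y\nabla g\ra|\,ds&\le3\Lambda K\D_t .
\end{align*}
Insert these bounds and \eqref{eq:curl} into \eqref{eq:Psi0} and \eqref{eq:stokes}. Since $K\ge2$ and $\D_\tau\le\D_0$, the proposition follows.
\end{proof}

\subsection{Entropy decay and mixing time}

\begin{theorem}[Entropy decay]\label{thm:main}
Assume \textup{(H1)--(H3)}. For every initial law $\rho_0$, every $\epsilon\in(0,\frac12]$ and every $t\ge0$, the law of \eqref{eq:sde} satisfies
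\begin{equation}\label{eq:main}
\D(\rho_t)\le2\exp\Big(-\frac{c\,\lambda t}{\log^3(\kappa/\epsilon)}\Big)\D(\rho_0)+\epsilon n .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:approx} and the normalization \eqref{eq:normal}, we may work in the setting of Section~\ref{sec:circ}. Choose $\Lambda=16\log(9\kappa/\epsilon)$, so that $3\Err_t\le\frac\epsilon2(n+\|v_t\|^2)$. Combine Proposition~\ref{prop:field}(c) with \eqref{eq:three}, \eqref{eq:E3} and $\frac12(Yb)\cdot v\le\frac12|Yb|^2+\frac18|v|^2$. This gives
\[
\D_t\le2\Lambda\sqrt{2\D_t}\,\|v_t\|+\tfrac18\|v_t\|^2-\tfrac12\int b_t\cdot Yv_t\,d\rho_t+\Err_t .
\]
By \eqref{eq:diss}, $\int_0^\tau\|v_t\|^2dt\le\D_0$. Integrate over $[0,\tau]$, and apply Proposition~\ref{prop:circ} and Young's inequality:
\[
\int_0^\tau\D_t\,dt\le C\Lambda^2K^2\D_0+\frac12\int_0^\tau(\D_t+\Err_t)\,dt+\int_0^\tau\Err_t\,dt .
\]
Since $\D_t$ is nonincreasing, there is a universal $C_1$ such that
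\[
\tau\D_\tau\le C_1\log^3(\kappa/\epsilon)\,\D_0+\tfrac12\tau\epsilon n .
\]
For $\tau=2C_1\log^3(\kappa/\epsilon)$ this reads $\D_\tau\le\frac12\D_0+\frac12\epsilon n$. Iterating gives $\D_{j\tau}\le2^{-j}\D_0+\epsilon n$ for all integers $j\ge0$. Monotonicity in $t$ then gives \eqref{eq:main}.
\end{proof}

\begin{theorem}[Continuous mixing time]\label{thm:mix}
Assume \textup{(H1)--(H3)}, and let $\delta\in(0,\frac12]$. Then $\D(\rho_t)\le2\delta^2$ and $\mathrm{TV}(\rho_t,\Pi)\le\delta$ whenever
\[
t\ge\frac C\lambda\log^3\Big(\frac{n\kappa}\delta\Big)\log\Big(2+\frac{\D(\rho_0)}{\delta^2}\Big).
\]
If $X^*$ minimizes $H$ and $\rho_0=\mathcal N(X^*,(\kappa\lambda M)^{-1})$, then a time $C\lambda^{-1}\log^4(n\kappa/\delta)$ suffices.
\end{theorem}

\begin{proof}
Take $\epsilon=\delta^2/n$ in \eqref{eq:main} and use Pinsker's inequality. For the stated initial law, in the normalization \eqref{eq:normal}, the field $w=\nabla H-\kappa(\id-X^*)$ is $\kappa$-Lipschitz and vanishes at $X^*$. Hence $\D(\rho_0)\le\frac12\|w\|_{\rho_0}^2\le\kappa n/2$.
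\end{proof}

Together with Proposition~\ref{prop:gauss}, these theorems give parts (1) and (2) of Theorem~\ref{thm:informal}.

\begin{remark}\label{rem:lower}
Gaussians also limit what can be proved. Let $\Pi=\mathcal N(0,P^{-1})$, and let $\rho_0$ be its translate by $x$. Then $\D(\rho_t)=\frac12|P^{1/2}e^{-tQP}x|^2$. Letting $|x|\to\infty$ shows that no estimate of the form \eqref{eq:main} can have a rate above twice the smallest real part of an eigenvalue of $QP$.
\end{remark}

\section{Examples}\label{sec:examples}
In each example we verify (H1)--(H3) with a value of $\lambda$ that is within a factor of four of the rate of an explicit Gaussian in the class. By Remark~\ref{rem:lower}, the resulting rates are optimal up to the logarithms. Hessians are assumed bounded, and $\kappa$ may be read from \eqref{eq:kappa}.

\subsection{Gradient-adjusted underdamped Langevin dynamics}
For $a,\gamma,m>0$, let $r$ be the smallest real part of a root of
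\[
\mu^2-(\gamma+am)\mu+m(1+a\gamma)=0 .
\]
This is the rate of GAUL with $\mC=I$ on $f(x)=\frac m2|x|^2$. For $\gamma=am+2\sqrt m$ it equals $am+\sqrt m$.

\begin{corollary}\label{cor:gaul}
Theorems~\ref{thm:main} and~\ref{thm:mix} apply to \eqref{eq:gaul} with $\lambda=r/2$ in each of the following cases.
\begin{itemize}
\item[(1)] $\mC=I$, the parameters $a,\gamma>0$ are arbitrary, and $\nabla^2f\succeq mI$.
\item[(2)] $\mC=I$, $a>0$, $\gamma=am+2\sqrt m$, the function $f$ is convex, and $\pi\propto e^{-f}$ satisfies $\mathrm{KL}(\nu\|\pi)\le\frac1{2m}\|\nabla\log(\nu/\pi)\|_\nu^2$ for all $\nu$. If $\nabla^2f\preceq LI$, one can take $\kappa=2\max\{L/m,\,1+1/(a\sqrt m)\}$.
\item[(3)] $a>0$, $\gamma=am+2\sqrt m$, the matrix $\mC\succ0$ is such that $\sym(Q)\succ0$, and $\nabla^2f\succeq m\mC^{-1}$.
\end{itemize}
\end{corollary}

\begin{proof}
Direct multiplication shows that
\[
Q^{-1}=\frac1{1+a\gamma}\begin{pmatrix}\gamma\mC^{-1}&I\\-\mC^{-1}&aI\end{pmatrix}.
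\]
For $\mC=I$ and $z=(x,p)\in\mathbb C^{2d}$, this gives
\[
z^*Mz=\frac{\gamma|x|^2+a|p|^2}{1+a\gamma},\qquad|z^*Az|\le\frac{2|x||p|}{1+a\gamma} .
\]
The sum and the product of the two roots give
\begin{equation}\label{eq:roots}
4\lambda\le\gamma+am,\qquad\lambda\le\frac{m(1+a\gamma)}{\gamma+am},
\end{equation}
with equality in both when $\gamma=am+2\sqrt m$. The second bound implies $\lambda M\preceq\diag(mI,I)$.

(1) Take $S=\diag(mI,I)$. Then (H3) holds, and (H2) follows from \eqref{eq:roots} and
\[
(\gamma|x|^2+a|p|^2)(m|x|^2+|p|^2)\ge(\gamma+am)|x|^2|p|^2 .
\]

(2) Take $S=\diag(0,I)$. Condition (H3) follows by tensorization. Condition (H2) holds because $4\lambda=\gamma+am\le\gamma(1+a\gamma)$. The value of $\kappa$ comes from $\lambda M=\frac m{\gamma+am}\diag(\gamma I,aI)$.

(3) Take $S=\diag(m\mC^{-1},I)$. Since $1+a\gamma=(1+a\sqrt m)^2$,
\[
S^{-1/2}Q^{-1}S^{-1/2}=\frac{I+N}r,\qquad N=\frac1{1+a\sqrt m}\begin{pmatrix}I&\mC^{1/2}\\-\mC^{-1/2}&-I\end{pmatrix},\qquad N^2=0 .
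\]
Split $z=z_1+z_2$, with $z_1$ in the range of $N$ and $z_2$ orthogonal to it. Then $z^*Nz=z_1^*Nz_2$, whose phase can be changed freely by multiplying $z_2$ by a unit complex number. As $\sym(I+N)\succ0$, this forces $|z^*Nz|\le|z|^2$. In the original variables, this inequality is
\[
\tfrac r2\big((z^*Mz)^2+|z^*Az|^2\big)\le(z^*Mz)(z^*Sz).
\]
It contains both (H2) and $\lambda M\preceq S$.
\end{proof}

For $a=2/(\sqrt L-\sqrt m)$, case (2) gives $\kappa=2L/m$, which proves Theorem~\ref{thm:informal}(3). Cases (1) and (3) use only the bound $\nabla^2H\succeq S$. They remain true for non-Gaussian kinetic energies and non-separable Hamiltonians that satisfy it.

\subsection{Skew-symmetric drift without momentum}
Let $n=2d$ and $0<m\le\mu$. Suppose that $S=\diag(mI,\mu I)\preceq\nabla^2H\preceq LI$, with no other restriction on how the two blocks interact. Take
\[
Q=\begin{pmatrix}I&-\alpha I\\\alpha I&I\end{pmatrix},\qquad\alpha=\sqrt{\mu/m} .
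\]
The noise is then the same as in \eqref{eq:old}. Here $M=I/(1+\alpha^2)$, and $|z^*Az|\le2\alpha|z_1||z_2|/(1+\alpha^2)$ for $z=(z_1,z_2)$. Hence (H1)--(H3) hold with $\lambda=\mu/4$ and $\kappa=8L/m$. The cold-start mixing time is
\[
\mathcal O\Big(\frac1\mu\log^4\frac{dL}{m\delta}\Big),
\]
whereas \eqref{eq:old} can need a time of order $1/m$. On the Gaussian with precision $S$, the rate is at most $\tr(QS)/n\le\mu$. Thus the kind of speed-up found for Gaussians in \cite{LNP} persists in relative entropy under arbitrary convex perturbations with bounded Hessian.

\section{Conclusions}
For every elliptic dynamics of the form \eqref{eq:sde}, the worst rate of the underlying optimization flow on quadratics with Hessian at least $S$ controls the decay of relative entropy on all targets with the same lower Hessian bound. The dimension and the condition number enter the mixing time only through logarithms. This carries the continuous-time Gaussian analysis of GAUL in \cite{ZOL} over to strongly log-concave targets.

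Three questions remain. First, we do not know whether the logarithms and the additive term in \eqref{eq:main} are necessary. They come from the Lipschitz constant in Proposition~\ref{prop:field} and from the kernel in \eqref{eq:kernel}; a similar logarithm appears in the Gaussian HSI inequality of \cite{HSI}. Second, the proof needs $\sym(Q)\succ0$, although the smallest eigenvalue of $\sym(Q)$ enters only logarithmically. Third, we have not studied discretizations of \eqref{eq:sde}, whose cost also depends on the size of $Q$.

\appendix
\section{Matrix lemmas}\label{app:matrix}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
After a linear change of variables and of time, we may assume $S=I$ and $r=1$. The hypothesis then says that every eigenvalue $\zeta$ of $\Sigma Q^{-1}$ satisfies $|\zeta|^2\le\Re\zeta$, whenever $0\prec\Sigma\preceq I$. By continuity, the same is true when $\Sigma$ is an orthogonal projection. It therefore holds for the compression of $Q^{-1}$ to every real subspace. Compressing to lines gives $M\preceq I$.

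If $n=1$, then $A=0$ and we are done. Otherwise, given $z\in\mathbb C^n$, choose a real plane containing $\Re z$ and $\Im z$. In a suitable orthonormal basis of this plane, $z=(z_1,z_2)$, and the compression is
\[
\begin{pmatrix}m_1&\alpha\\-\alpha&m_2\end{pmatrix},\qquad m_1,m_2>0 .
\]
Its eigenvalues satisfy $\alpha^2\le\zeta_1\zeta_2\le\frac12(|\zeta_1|^2+|\zeta_2|^2)\le\frac12(m_1+m_2)$. Hence
\[
|z^*Az|^2\le4\alpha^2|z_1|^2|z_2|^2\le2(m_1+m_2)|z_1|^2|z_2|^2\le2(z^*Mz)|z|^2 .\qedhere
\]
\end{proof}

The next lemma is a real variant of Ando's factorization for the numerical radius \cite{Ando}.

\begin{lemma}\label{lem:factor}
Let $A$ be real and skew-symmetric, and let $S$ be real and symmetric. If $|z^*Az|^2\le|z|^2\,z^*Sz$ for all $z\in\mathbb C^n$, then there is a real matrix $Y$ with $Y-Y^T=2A$ and $Y^TY\preceq S$.
\end{lemma}

\begin{proof}
Let $\mathcal Y=\{Y:Y-Y^T=2A\}$. The symmetric matrices that dominate $Y^TY$ for some $Y\in\mathcal Y$ form a closed convex set. Suppose that $S$ is not in this set. By separation, there is $W\succeq0$ with
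\[
\tr(WS)<\inf_{Y\in\mathcal Y}\tr(WY^TY).
\]
After adding a small multiple of $I$, we may assume $W\succ0$. The infimum is then attained at some $Y$. Varying $Y$ by symmetric matrices shows that $YW$ is skew-symmetric. Hence so is $W^{-1/2}YW^{1/2}$, and this matrix has an orthonormal eigenbasis $e_k$ with eigenvalues $\mathrm i\omega_k$, where $\omega_k\in\R$.

The vectors $z_k=W^{1/2}e_k$ satisfy $Yz_k=\mathrm i\omega_kz_k$ and $\sum_kz_kz_k^*=W$. Thus $z_k^*Az_k=\mathrm i\omega_k|z_k|^2$, and the hypothesis gives $|Yz_k|^2\le z_k^*Sz_k$. Summing over $k$ yields $\tr(WY^TY)\le\tr(WS)$, a contradiction.
\end{proof}

\section{Postponed proofs}\label{app:post}

\begin{lemma}\label{lem:scalar}
Let $\Lambda\ge4$, $\eta=e^{-\Lambda/8}$ and $\theta=(1-\eta)/\Lambda$. For $0<j\le\Lambda$,
\[
\log j-\log\frac{1-\theta j}{1-\theta}\le\frac{j-1}{1-\theta}-\frac{(j-1)^2}{4\Lambda} .
\]
\end{lemma}

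\begin{proof}
Put
\[
\beta(y)=y-1-\log y=(y-1)^2\int_0^1\frac{u\,du}{1+u(y-1)} ,
\]
and let $y=(1-\theta j)/(1-\theta)$, so that $y\ge\eta$. The left side of the claim equals $\frac{j-1}{1-\theta}-\beta(j)+\beta(y)$. The integral formula gives $\beta(j)\ge(j-1)^2/(2\Lambda)$. Since $|y-1|\le\frac{1-\eta}{\Lambda-1}|j-1|$, it also gives
\[
\beta(y)\le(y-1)^2\,\frac{\log(1/\eta)}{1-\eta}\le\frac{\Lambda(j-1)^2}{8(\Lambda-1)^2}\le\frac{(j-1)^2}{4\Lambda} .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:approx}
It suffices to prove Theorem~\ref{thm:main} when $H$ is smooth, its derivatives of each order at least two are bounded, and $\rho_0$ is regular.
\end{lemma}

\begin{proof}
We may assume $\D(\rho_0)<\infty$. First let $H$ be as in the statement. Truncate $g_0=\rho_0/\Pi$ in height and in support, mollify it, add a small constant, and normalize. This produces regular laws that converge to $\rho_0$ in total variation, and whose relative entropies converge to $\D(\rho_0)$. The corresponding laws at time $t$ also converge in total variation. Hence \eqref{eq:main} passes to the limit by lower semicontinuity.

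For general $H$, let $H_\sigma$ be the convolution of $H$ with $\mathcal N(0,\sigma^2I)$. It satisfies (H1) and has bounded derivatives of each order at least two. Since $\nabla^2H$ is bounded, $H_\sigma\to H$ and $\nabla H_\sigma\to\nabla H$ uniformly as $\sigma\to0$. By (T5), for small $\sigma$ the function $H_\sigma$ satisfies (H1)--(H3) with $(\lambda/2,2\kappa)$ in place of $(\lambda,\kappa)$. This change affects only the constant $c$.

Relative entropies with respect to the two targets differ by at most $2\sup|H_\sigma-H|$. By Gronwall's inequality, the solutions of \eqref{eq:sde} driven by the same noise converge pathwise. A second use of lower semicontinuity completes the proof.
\end{proof}

\end{document}
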